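\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\cpl}{\operatorname{Cpl}}
\newcommand{\bary}{\operatorname{bar}}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Convex Universality in Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
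We determine which functions of the marginals are Kantorovich values on families of measures for which every Borel set can be approximately halved, uniformly over the family. Such a function is the value of a Borel cost if and only if it is lower semianalytic and satisfies Jensen's inequality. The result applies to every family of atomless measures that is compact in total variation, to all convolutions with a fixed Gaussian on $\R^d$, and to all products with the uniform law on $[0,1]$.

In these examples every nonnegative convex lower semicontinuous functional is the value of a lower semicontinuous cost. We also construct one cost on the unit square that represents all parametrized Borel minimization problems, using equal marginals with real analytic densities.
\end{abstract}

\section{Introduction}

Which functions of two probability measures are the value of an optimal transport problem? Toneian \cite[Theorem~1.1]{To26} proved that the value of any parametrized Borel minimization problem occurs along marginals of the form $\delta_p\otimes\mu$. These marginals are mutually singular, so the cost can read the parameter $p$ from a single point. We treat families of marginals that may overlap and may be closed under mixtures. For a large class of such families we answer the question completely: apart from measurability, Jensen's inequality is the only restriction.

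This has consequences outside measure theory. Many convex functionals of two measures, such as relative entropy, are not Kantorovich values. They become Kantorovich values, exactly and for all marginals at once, when the marginals are given independent noise.

Throughout, $X$ and $Y$ are Polish spaces, $\PP(X)$ carries the weak topology, $\lambda$ is Lebesgue measure on $[0,1]$, and $\N=\{1,2,\dots\}$. A \emph{cost} is a Borel function $c:X\times Y\to[0,\infty]$. Its value is
\[
 V_c(\mu,\nu):=\inf_{\pi\in\cpl(\mu,\nu)}\int c\,d\pi,
\]
where $\cpl(\mu,\nu)$ is the set of couplings. Let $\MM\subseteq\PP(X)\times\PP(Y)$ be Borel. A function $F:\MM\to[0,\infty]$ is \emph{lower semianalytic} if all sets $\{F<a\}$ are analytic. A probability measure $\rho$ on $\MM$ has the barycenter $\bary\rho=(\int\mu\,d\rho,\int\nu\,d\rho)$. We say that $F$ \emph{satisfies Jensen's inequality} if
\[
 F(\bary\rho)\le\int F\,d\rho\qquad\text{whenever }\bary\rho\in\MM .
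\]

We call $\KK\subseteq\PP(X)$ \emph{narrow} if, for every Borel set $B\subseteq X$ and every $\epsilon>0$, there is a Borel set $A\subseteq B$ with
\[
 |\mu(A)-\tfrac12\mu(B)|\le\epsilon\qquad\text{for all }\mu\in\KK .
\]
Families of the following two types will be called \emph{standard}. They are narrow by Lemma~\ref{lem:standard}.
\begin{enumerate}[(a)]
\item $X=X'\times[0,1]$, and every member of $\KK$ has the form $\mu\otimes\lambda$.
\item The members of $\KK$ are atomless, and every point of $X$ has an open neighborhood $U$ such that $\{\mu|_U:\mu\in\KK\}$ is totally bounded in total variation.
\end{enumerate}
Type (b) includes all $L^1$-compact sets of densities on $\R^d$. By the Kolmogorov--Riesz criterion it also includes $\{\mu*\gamma:\mu\in\PP(\R^d)\}$ for every absolutely continuous $\gamma\in\PP(\R^d)$.

\begin{theorem}[Convex universality]\label{intro:main}
Let $\KK\subseteq\PP(X)$ and $\LL\subseteq\PP(Y)$ be narrow, and let $\MM\subseteq\KK\times\LL$ be Borel in $\PP(X)\times\PP(Y)$. For $F:\MM\to[0,\infty]$ the following are equivalent.
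\begin{enumerate}[(i)]
\item There is a cost $c$ on $X\times Y$ with $V_c=F$ on $\MM$.
\item $F$ is lower semianalytic and satisfies Jensen's inequality.
\end{enumerate}
The cost can be chosen with values in the closure of $F(\MM)\cup\{\infty\}$, and so that every pair in $\MM$ has an optimal plan.
\end{theorem}

Here both the spaces and the marginals are prescribed in advance. If no member of $\MM$ is a nontrivial mixture of members, Jensen's inequality is automatic. This is the situation of \cite{To26}. It also occurs for Gaussian location families, so
\[
 (a,b)\mapsto V_c\bigl(N(a,1),N(b,1)\bigr)
\]
can be any nonnegative lower semianalytic function on $\R^2$.

The proof stores the marginals in small displacements. To each point $x$ we attach a sequence of nearly uniform numbers in $[0,1]$, whose laws under $\mu$ are tilted by tiny multiples of test integrals of $\mu$. We do the same for $y$. A route from $x$ to $y$ is allowed only if the rescaled differences of these numbers determine a limiting vector $D(x,y)$. The marginals fix the mean of $D$ and impose no other condition on its law (Theorem~\ref{thm:decoder}). Jensen's inequality then gives the lower bound for the value, and a plan on which $D$ is constant attains it. Section~\ref{sec:main} contains the details.

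For standard families we can control the regularity of the cost.

\begin{theorem}[Regularity of the cost]\label{intro:regular}
Let $\KK$ and $\LL$ be standard.
\begin{enumerate}[(i)]
\item For every convex lower semicontinuous $F:\PP(X)\times\PP(Y)\to[0,\infty]$ there is a lower semicontinuous cost $c$ with $V_c=F$ on $\KK\times\LL$.
\item The cost in Theorem~\ref{intro:main} can always be taken of the form
\begin{equation}\label{eq:form}
 c=c_0+\infty\cdot\ind C,\qquad c_0\text{ lower semicontinuous},\quad C\text{ closed}.
\end{equation}
\end{enumerate}
\end{theorem}

For example, let $\gamma$ be the standard Gaussian law on $\R^d$. There is a lower semicontinuous cost on $\R^d\times\R^d$ for which $V_c(\mu*\gamma,\nu*\gamma)$ is the relative entropy of $\mu$ with respect to $\nu$, for all $\mu$ and $\nu$ (Corollary~\ref{cor:noise}). Lower semicontinuous costs cannot represent all Borel problems \cite[Remark~2.4]{To26}. Part (ii) shows that forbidding one closed set of routes removes this obstruction.

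The cost in \cite[Theorem~1.1]{To26} depends on the problem being represented. One cost is enough, even for very regular marginals.

\begin{theorem}[A single cost]\label{intro:single}
Let $\sigma\in\PP(X)$ be atomless. There is a cost $c$ on $X\times X$ of the form \eqref{eq:form} with the following property. For every Polish space $P$ and every lower semianalytic $G:P\to[0,\infty]$ there are probability densities $f_p:X\to[\frac12,\frac32]$ with respect to $\sigma$, continuous in $p$ for the supremum norm, such that
\[
 G(p)=V_c(f_p\sigma,f_p\sigma),\qquad p\in P.
\]
If $X=[0,1]$ and $\sigma=\lambda$, the densities can be taken real analytic.
\end{theorem}

This covers every $G(p)=\inf_{z\in M}g(p,z)$ with $M$ Polish and $g\ge0$ Borel. We also find a non-Borel value on a two-dimensional affine family of smooth densities (Corollary~\ref{cor:disc}).

Our costs take the value $\infty$. Bounded costs cannot give these results (Remark~\ref{rem:bounded}), and we do not characterize their values, although they suffice for uniform approximation (Corollary~\ref{cor:approx}). Nor can narrowness be omitted: Theorem~\ref{intro:main} fails for the family of all densities between $\frac12$ and $\frac32$ (Proposition~\ref{prop:fail}).

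The closest earlier work is \cite{To26}, from which we take the idea of composing an objective with a map $D$ that reads a displacement. Savar\'e and Sodini \cite{SaSo22} describe the value of a lower semicontinuous cost as a convex envelope. Borsoni \cite[Theorem~2.18]{Bo25} writes convex roofs as quotients of Kantorovich values, which involves a further minimization over the marginals. De Loera and Onn \cite{DeOn06} prove universality of finite transportation problems with three indices. Kantorovich values have an exchange property that general convex functions lack; see Murota \cite{Mu03} and L\'eger and Sylvestre \cite{LeSy25}. Proposition~\ref{prop:fail} rests on an instance of it. The term ``narrow'' is borrowed from the narrow operators of Plichko and Popov \cite{PlPo90}. Encoding a direction by an affine perturbation of a product measure was suggested by Godefroy and Kalton's construction, on the Hilbert cube, of a linear isometric right inverse of the barycenter map \cite{GoKa03}.

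\section{Narrow Families}

All families are assumed nonempty. We first describe those of type (b).

\begin{lemma}\label{lem:dominated}
Let $\KK$ be of type (b). There are an atomless $\sigma\in\PP(X)$ with $\mu\ll\sigma$ for all $\mu\in\KK$, and disjoint open sets $U_1,U_2,\dots$ with $\sigma(\bigcup_jU_j)=1$, such that each set $\{\mu|_{U_j}:\mu\in\KK\}$ is totally bounded in total variation.
\end{lemma}

\begin{proof}
Cover $X$ by countably many neighborhoods as in (b). For each of them choose countably many members of $\KK$ whose restrictions are dense among all the restrictions. Let $\sigma$ be a mixture of all the chosen measures with positive weights. It is atomless and dominates $\KK$.

Every point has arbitrarily small open balls with $\sigma$-null boundary. Hence $X$ has a countable cover by such balls $B_j$, each contained in a neighborhood as in (b). Put $U_j=B_j\setminus\bigcup_{k<j}\overline{B_k}$.
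\end{proof}

\begin{lemma}\label{lem:standard}
Every standard family is narrow.
\end{lemma}

\begin{proof}
Fix $B$ and $\epsilon$. For type (a), write $B_x$ for the section at $x\in X'$. The Borel set
\[
 A=\{(x,u)\in B:\lambda(B_x\cap[0,u])\le\tfrac12\lambda(B_x)\}
\]
satisfies $\lambda(A_x)=\frac12\lambda(B_x)$ for every $x$.

For type (b), take the sets $U_j$ from Lemma~\ref{lem:dominated}. Choose finitely many members of $\KK$ whose restrictions to $U_j$ form an $\epsilon2^{-j}$-net. Lyapunov's convexity theorem gives a Borel set $A_j\subseteq B\cap U_j$ that has exactly half the measure of $B\cap U_j$ under each of them. Then $|\mu(A_j)-\frac12\mu(B\cap U_j)|\le\epsilon2^{-j}$ for all $\mu\in\KK$. Take $A=\bigcup_jA_j$.
\end{proof}

Narrowness is used only through the next lemma, an approximate form of the purification theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW51}.

\begin{lemma}\label{lem:purify}
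Let $\KK$ be narrow, $B\subseteq X$ Borel, $T$ a finite set, $\kappa$ a Borel probability kernel from $B$ to $T$, and $\epsilon>0$. There is a Borel map $\xi:B\to T$ with
\[
 \Bigl|\mu(B\cap\{\xi=s\})-\int_B\kappa(x,s)\,\mu(dx)\Bigr|\le\epsilon,
 \qquad \mu\in\KK,\ s\in T.
\]
\end{lemma}

\begin{proof}
Choose $r$ with $|T|2^{-r}\le\epsilon/2$. Round all but one of the entries of $\kappa(x,\cdot)$ down to multiples of $2^{-r}$, and give the remaining mass to the last entry. The resulting kernel $\kappa'$ satisfies $|\kappa-\kappa'|\le\epsilon/2$ and is constant on each set of a finite Borel partition $B_1,\dots,B_l$ of $B$.

Halving $r$ times with error $\eta$ splits $B_j$ into $2^r$ Borel pieces. Each has measure within $2\eta$ of $2^{-r}\mu(B_j)$, for all $\mu\in\KK$. Let $\xi=s$ on exactly $2^r\kappa'(x,s)$ of these pieces, where $x\in B_j$. The total error is at most $\epsilon/2+2^{r+1}l\eta$, which is at most $\epsilon$ for small $\eta$.
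\end{proof}

\section{Convex Universality of Optimal Transport}\label{sec:main}

We work on a product of finite grids. Put
\[
 h_1=\tfrac1{16},\qquad h_{n+1}=h_n^2,\qquad N_n=h_n^{-2},\qquad
 S_n=\{j/N_n:1\le j\le N_n\},
\]
and let $S=\prod_nS_n$. For $s\in[0,1]$ and $|a|\le2$ set
\[
 q(s)=s(1-s),\qquad \Phi_n^a(s)=s-h_n\,a\,q(s).
\]
Let $\kappa_n^a\in\PP(S_n)$ be the law whose distribution function agrees with $\Phi_n^a$ on $S_n$. Explicitly,
\begin{equation}\label{eq:kappa}
 N_n\kappa_n^a(s)=1+h_na\,(2s-1-N_n^{-1}),\qquad\text{so}\qquad
 |N_n\kappa_n^a(s)-1|\le h_n|a|.
\end{equation}
For $\alpha\in\PP(S)$, write $\alpha[s_1,\dots,s_n]$ for the mass of the cylinder $\{z\in S:z_1=s_1,\dots,z_n=s_n\}$. The empty word has mass one.

\begin{definition}
A law $\alpha\in\PP(S)$ \emph{has drift} $a\in[-2,2]^\N$ if, for every $n$, every word $(s_1,\dots,s_n)$ and every $s\in S_n$,
\begin{align}
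 \bigl|N_n\alpha[s_1,\dots,s_n]-\alpha[s_1,\dots,s_{n-1}]\bigr|
 &\le3h_n\,\alpha[s_1,\dots,s_{n-1}],\label{eq:D1}\\
 \bigl|\alpha(z_n\le s)-\Phi_n^{a_n}(s)\bigr|&\le h_n^2.\label{eq:D2}
\end{align}
\end{definition}

We do not require the drift to be unique. By \eqref{eq:kappa}, the product $\theta^a=\bigotimes_n\kappa_n^{a_n}$ has drift $a$. Since $\Phi_n^a$ is affine in $a$, a mixture of laws with drifts has the corresponding mixture of the drifts as a drift. By \eqref{eq:D1}, a law with a drift gives positive mass to every cylinder.

The first lemma turns test integrals into drifts.

\begin{lemma}\label{lem:code}
Let $\KK$ be narrow and let $f_n:X\to[-1,1]$, $n\in\N$, be Borel. There is a Borel map $\xi:X\to S$ such that $\xi_\#\mu$ has drift $(\int f_n\,d\mu)_n$ for every $\mu\in\KK$.
\end{lemma}

\begin{proof}
Suppose $\xi_1,\dots,\xi_{n-1}$ have been chosen so that \eqref{eq:D1} and \eqref{eq:D2} hold below $n$. Each cell $B=\{\xi_1=s_1,\dots,\xi_{n-1}=s_{n-1}\}$ then satisfies
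\[
 \mu(B)\ge\prod_{k<n}\frac{1-3h_k}{N_k}>0,\qquad\mu\in\KK .
\]
This bound does not depend on $\mu$. We can therefore apply Lemma~\ref{lem:purify} on each cell to obtain $\xi_n:X\to S_n$ with
\begin{equation}\label{eq:cell}
 \Bigl|\mu(B\cap\{\xi_n=s\})-\int_B\kappa_n^{f_n(x)}(s)\,\mu(dx)\Bigr|
 \le\frac{h_n^2}{N_n}\,\mu(B)
\end{equation}
for all cells $B$, all $s\in S_n$ and all $\mu\in\KK$. Together with \eqref{eq:kappa}, this gives \eqref{eq:D1}. Summing \eqref{eq:cell} over the cells and over the grid points up to $s$ gives \eqref{eq:D2}.
\end{proof}

The second lemma turns a difference of drifts into a displacement. It uses the Knothe--Rosenblatt coupling (see \cite[Chapter~1]{Vi09}), with the coordinates taken in reverse order.

\begin{lemma}\label{lem:couple}
If $\alpha$ has drift $a$ and $\beta$ has drift $b$, there is a coupling of $\alpha$ and $\beta$ under which, almost surely,
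\begin{equation}\label{eq:couple}
 |w_n-z_n-h_n(b_n-a_n)q(z_n)|\le28h_n^2\qquad\text{for all }n.
\end{equation}
\end{lemma}

\begin{proof}
Fix $n<l$ and a word $\tau=(s_{n+1},\dots,s_l)$. Put $\eta=4h_n^2$, so that $\sum_{k>n}3h_k\le\eta$. By \eqref{eq:D1}, the conditional probability of $\tau$ given any values of $z_1,\dots,z_n$, multiplied by $N_{n+1}\cdots N_l$, lies between
\[
 \prod_{k=n+1}^l(1-3h_k)\ge1-\eta
 \qquad\text{and}\qquad
 \prod_{k=n+1}^l(1+3h_k)\le(1-\eta)^{-1}.
\]
By averaging, the same bounds hold if we condition only on $z_n$, or not at all. Bayes' formula gives
\[
 \alpha(z_n=s\mid\tau)\ge(1-2\eta)\,\alpha(z_n=s),\qquad s\in S_n .
\]
The conditional and unconditional laws of $z_n$ therefore differ by at most $2\eta$ on every set. With \eqref{eq:D2} we obtain
\begin{equation}\label{eq:conditional}
 |\alpha(z_n\le s\mid\tau)-\Phi_n^{a_n}(s)|\le9h_n^2,\qquad s\in S_n\cup\{0\}.
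\end{equation}
This also holds for $n=l$ and the empty word, and it holds for $\beta$ with $b_n$ in place of $a_n$.

Let $u_1,\dots,u_l$ be independent and uniform on $(0,1)$. For $n=l,l-1,\dots,1$, let $z_n$ be the $u_n$-quantile of the conditional law of the $n$-th coordinate under $\alpha$, given the values $z_{n+1},\dots,z_l$ already chosen. Define $w_n$ in the same way from $\beta$, with the same $u_n$. This couples the first $l$ coordinates of $\alpha$ and $\beta$.

Apply \eqref{eq:conditional} at $z_n$ and at $z_n-h_n^2$, and likewise for $w_n$. Since $\Phi_n^{a_n}$ and $\Phi_n^{b_n}$ are $2$-Lipschitz, both $\Phi_n^{a_n}(z_n)$ and $\Phi_n^{b_n}(w_n)$ lie within $11h_n^2$ of $u_n$. Thus
\begin{equation}\label{eq:22}
 |w_n-z_n-h_nb_nq(w_n)+h_na_nq(z_n)|\le22h_n^2 .
\end{equation}
As $0\le q\le\frac14$, it follows that $|w_n-z_n|\le h_n+22h_n^2\le3h_n$. As $q$ is $1$-Lipschitz, replacing $q(w_n)$ by $q(z_n)$ in \eqref{eq:22} adds at most $6h_n^2$. This proves the required inequality for $n\le l$.

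Extend the coupling to all coordinates by the conditional laws under $\alpha$ and $\beta$. The sets of couplings satisfying the first $l$ inequalities almost surely are thus nonempty. They are compact and decrease with $l$, so they have a common element.
\end{proof}

The third lemma will show that no coupling can change the mean displacement. Put $\bar q_n=N_n^{-1}\sum_{s\in S_n}q(s)$, so that $\bar q_n\to\frac16$.

\begin{lemma}\label{lem:limits}
Let $\alpha$ have drift $a$.
\begin{enumerate}[(i)]
\item $\bigl|\int z_n\,d\alpha-\frac12(1+N_n^{-1})-h_na_n\bar q_n\bigr|\le h_n^2$ for every $n$.
\item $\int f(z)q(z_n)\,d\alpha\to\frac16\int f\,d\alpha$ for every bounded Borel function $f$.
\item If $I\subseteq\N$ is infinite, the set of $z$ with $q(z_n)\to0$ along $I$ is $\alpha$-null.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), insert \eqref{eq:D2} into
\[
 \int z_n\,d\alpha=N_n^{-1}+N_n^{-1}\sum_{s\in S_n}\bigl(1-\alpha(z_n\le s)\bigr).
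\]
By \eqref{eq:D1}, the conditional mean of $q(z_n)$ given $z_1,\dots,z_{n-1}$ is within $3h_n$ of $\bar q_n$. This proves (ii) for functions of finitely many coordinates. These are dense in $L^1(\alpha)$ and $q$ is bounded, so (ii) follows. For (iii), apply (ii) to the indicator of the set in question and use dominated convergence.
\end{proof}

We now construct the map $D$. Let $H=[-1,1]^\N$. Integrals of $H$-valued maps are taken coordinatewise, and we identify $H$ with $[-1,1]^I$ for any countably infinite $I$.

\begin{theorem}\label{thm:decoder}
Let $\KK$ and $\LL$ be narrow, let $\phi:X\to H$ and $\psi:Y\to H$ be Borel, and put
\[
 m(\mu,\nu)=\int\psi\,d\nu-\int\phi\,d\mu .
\]
Let $Z$ be compact metrizable and $e:Z\to H$ continuous. There are a Borel set $\Gamma\subseteq X\times Y$ and a Borel map $D:\Gamma\to Z$ such that, for all $(\mu,\nu)\in\KK\times\LL$,
\[
 \{D_\#\pi:\pi\in\cpl(\mu,\nu),\ \pi(\Gamma)=1\}
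 =\Bigl\{\rho\in\PP(Z):\int e\,d\rho=m(\mu,\nu)\Bigr\}.
\]
\end{theorem}

\begin{proof}
In the first three steps, $Z=H$ and $e$ is the identity.

\emph{Step 1: construction.} Fix a map $n\mapsto i(n)$ from $\N$ to $\N$ that takes every value infinitely often. Apply Lemma~\ref{lem:code} to $(\phi_{i(n)})_n$ and to $(\psi_{i(n)})_n$ to obtain $\xi:X\to S$ and $\zeta:Y\to S$. Consider the compact set
\[
 R=\{(z,w,t)\in S\times S\times H:
 |w_n-z_n-h_nt_{i(n)}q(z_n)|\le56h_n^2\text{ for all }n\}
\]
and its projection $R'$ to $S\times S$. Let $S^*$ be the Borel set of those $z$ for which, for every $i$, the sequence $q(z_n)$ does not tend to zero along $\{n:i(n)=i\}$. By Lemma~\ref{lem:limits}(iii), every law with a drift is concentrated on $S^*$.

If $(z,w,t)$ and $(z,w,t')$ lie in $R$, then $|t_{i(n)}-t'_{i(n)}|\,q(z_n)\le112h_n$ for all $n$. For $z\in S^*$ this forces $t=t'$. Hence $R$ defines a map $d:\Delta\to H$ on $\Delta=R'\cap(S^*\times S)$. Its graph is closed in $\Delta\times H$ and $H$ is compact, so $d$ is continuous. Set
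\[
 \Gamma=(\xi\times\zeta)^{-1}(\Delta),\qquad D(x,y)=d(\xi(x),\zeta(y)).
\]
For the next two steps fix $(\mu,\nu)\in\KK\times\LL$ and abbreviate $m=m(\mu,\nu)$. The laws $\alpha=\xi_\#\mu$ and $\beta=\zeta_\#\nu$ have drifts $a_n=\int\phi_{i(n)}\,d\mu$ and $b_n=\int\psi_{i(n)}\,d\nu$. In particular, $b_n-a_n=m_{i(n)}$.

\emph{Step 2: the mean of $D$ is prescribed.} Let $\pi\in\cpl(\mu,\nu)$ with $\pi(\Gamma)=1$. Integrate the inequality defining $R$, apply Lemma~\ref{lem:limits}(i) to $\alpha$ and $\beta$, and divide by $h_n$. This yields
\[
 \Bigl|\int D_i(x,y)\,q(\xi_n(x))\,d\pi-m_i\bar q_n\Bigr|\le58h_n
 \qquad\text{whenever }i(n)=i .
\]
Write the conditional expectation of $D_i$ given $\xi(x)$ as $f(\xi(x))$. The integral equals $\int f(z)q(z_n)\,d\alpha$, which tends to $\frac16\int D_i\,d\pi$ by Lemma~\ref{lem:limits}(ii). Hence $\int D_i\,d\pi=m_i$.

\emph{Step 3: every law with this mean occurs.} Let $\rho\in\PP(H)$ have mean $m$. For $t\in H$ put $a(t)=(a_n+t_{i(n)})_n\in[-2,2]^\N$. By Lemma~\ref{lem:couple} there is $\chi_t\in\cpl(\alpha,\theta^{a(t)})$ such that
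\[
 \int\bigl(|w'_n-z_n-h_nt_{i(n)}q(z_n)|-28h_n^2\bigr)^+\,\chi_t(dz,dw')=0
 \qquad\text{for all }n.
\]
These conditions, including the marginal constraints, define a closed set of pairs $(t,\chi)$. By Theorem~\ref{app:facts}(iv) we may choose $t\mapsto\chi_t$ universally measurable.

Under $\rho(dt)\chi_t(dz,dw')$, the variable $z$ has law $\alpha$ and $w'$ has law $\beta'=\int\theta^{a(t)}\rho(dt)$. This mixture has drift $\int a(t)\,\rho(dt)=b$, as does $\beta$. A second application of Lemma~\ref{lem:couple} couples $\beta'$ and $\beta$ with $|w_n-w'_n|\le28h_n^2$ for all $n$. Gluing along $w'$, we obtain random variables $z\sim\alpha$, $w\sim\beta$ and $t\sim\rho$ with $(z,w,t)\in R$ and $z\in S^*$ almost surely. Thus $d(z,w)=t$ almost surely.

Let $\chi$ be the law of $(z,w)$. Let $(\mu_z)$ and $(\nu_w)$ be disintegrations of $\mu$ along $\xi$ and of $\nu$ along $\zeta$. Then $\pi=\int\mu_z\otimes\nu_w\,\chi(dz,dw)$ is a coupling of $\mu$ and $\nu$ with $(\xi\times\zeta)_\#\pi=\chi$. Consequently $\pi(\Gamma)=1$ and $D_\#\pi=\rho$.

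\emph{Step 4: general $Z$.} Apply the preceding steps to the maps $(\phi,0)$ and $(\psi,0)$ into $H\times H$, obtaining $D':\Gamma'\to H\times H$. Choose a topological embedding $j:Z\to[0,1]^\N$. On the compact set
\[
 Z'=\{(e(\omega),\pm j(\omega)):\omega\in Z\},
\]
the map $v(t,t')=j^{-1}((|t'_i|)_i)$ is continuous and satisfies $e(v(t,t'))=t$. Put $\Gamma=(D')^{-1}(Z')$ and $D=v\circ D'$. Step~2 gives one inclusion. For the other, let $\omega\sim\rho$ with $\int e\,d\rho=m$, and choose an independent fair sign. Then $(e(\omega),\pm j(\omega))$ has mean $(m,0)$, and Step~3 applies to its law.
\end{proof}

Given a Borel function $g:Z\to[0,\infty]$, define the cost $c_g$ to be $g\circ D$ on $\Gamma$ and $\infty$ elsewhere. Plans that are not concentrated on $\Gamma$ have infinite cost. Theorem~\ref{thm:decoder} therefore gives
\begin{equation}\label{eq:value}
 V_{c_g}(p)=\inf\Bigl\{\int g\,d\rho:\rho\in\PP(Z),\ \int e\,d\rho=m(p)\Bigr\},
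 \qquad p\in\KK\times\LL .
\end{equation}
If the right side is attained, so is the left.

We next make a particular choice of $m$. Choose countable convergence-determining families of continuous $[-1,1]$-valued functions on $X$ and on $Y$. Put the first in the odd coordinates of $\phi$ and the second in the even coordinates of $\psi$, and let all other coordinates be zero. The resulting map
\begin{equation}\label{eq:embedding}
 m:\PP(X)\times\PP(Y)\to H
\end{equation}
is a homeomorphism onto its image and satisfies $m(\bary\rho)=\int m\,d\rho$.

\begin{proof}[Proof of Theorem~\ref{intro:main}]
Assume (i). The set of pairs $(p,\pi)$ with $\pi\in\cpl(p)$ is closed, and $\pi\mapsto\int c\,d\pi$ is Borel. By projection, $V_c$ is lower semianalytic, as in \cite[Lemma~3.3]{To26}.

Let $\rho$ be a probability measure on $\MM$ and let $\epsilon>0$. Since $V_c$ is universally measurable, there is a Borel function $v\ge V_c$ that equals $V_c$ $\rho$-almost everywhere. The Borel set
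\[
 \Bigl\{(p,\pi):\pi\in\cpl(p),\ \int c\,d\pi\le v(p)+\epsilon\Bigr\}
\]
has nonempty sections, and hence a universally measurable selection $p\mapsto\pi_p$. The mixture $\int\pi_p\,\rho(dp)$ has marginals $\bary\rho$ and cost at most $\int V_c\,d\rho+\epsilon$. This proves Jensen's inequality.

Now assume (ii). Let $J$ be the closure of $F(\MM)\cup\{\infty\}$ in $[0,\infty]$, and take $m$ from \eqref{eq:embedding}. By Lemma~\ref{app:epigraph}, the set
\[
 A=\{(m(p),r):p\in\MM,\ r\in J,\ F(p)\le r\}
\]
is analytic. It is therefore the projection of a $G_\delta$ subset $B$ of the compact space $Z=H\times J\times2^\N$. Define
\begin{equation}\label{eq:g}
 e(t,r,\omega)=t,\qquad
 g(t,r,\omega)=\begin{cases}r,&(t,r,\omega)\in B,\\ \infty,&\text{otherwise}.\end{cases}
\end{equation}
The cost $c_g$ takes values in $J$. Fix $p\in\MM$. There is $\omega$ with $(m(p),F(p),\omega)\in B$. The Dirac mass at this point is admissible in \eqref{eq:value} and has cost $F(p)$.

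Conversely, let $\rho$ be admissible with $\int g\,d\rho<\infty$. Then $\rho(B)=1$. On $B$, the map $(t,r,\omega)\mapsto m^{-1}(t)$ is continuous, takes values in $\MM$, and satisfies $F(m^{-1}(t))\le r$. Let $\rho'$ be the image of $\rho$ under this map. Since $m(\bary\rho')=\int e\,d\rho=m(p)$, we have $\bary\rho'=p$. Hence
\[
 \int g\,d\rho\ge\int F\,d\rho'\ge F(p).
\]
Thus $V_{c_g}(p)=F(p)$, and the value is attained.
\end{proof}

\begin{remark}
Theorem~1.1 of \cite{To26}, including its statement on bounded costs, corresponds to Theorem~\ref{thm:decoder} without constraints. Given an uncountable Polish space $M$, take an atomless $\mu\in\PP(M)$, $\KK=\LL=\{\mu\}$, $Z=[0,1]$, and $\phi=\psi=e=0$. Identify $Z$ with $M$ by a Borel isomorphism and extend $D$ by a constant. Every point of $M$ is then the almost sure value of $D$ under some element of $\cpl(\mu,\mu)$, which is the property used there.
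\end{remark}

\section{Lower Semicontinuous Costs}

For standard families, the construction is continuous outside sets that no relevant marginal charges.

\begin{lemma}\label{lem:continuous}
In Theorem~\ref{thm:decoder}, suppose that $\KK,\LL$ are standard and $\phi,\psi$ are continuous. We can arrange that $D$ is continuous and that $\Gamma$ is a relatively closed subset of $X_0\times Y_0$, where $X_0$ and $Y_0$ are Borel sets of full measure for all members of $\KK$ and $\LL$, respectively.
\end{lemma}

\begin{proof}
It suffices to show that, for continuous $f_n$, the map $\xi$ in Lemma~\ref{lem:code} can be chosen continuous on a Borel set of full measure for all $\mu\in\KK$. Indeed, let $X_0$ be the intersection of this set with $\xi^{-1}(S^*)$, and let $Y_0$ be the corresponding set for $\zeta$. The sets $R'$ and $Z'$ are compact and the maps $d$ and $v$ are continuous. Replacing $\Gamma$ by $\Gamma\cap(X_0\times Y_0)$ therefore gives the claim.

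Suppose $\KK$ is of type (a). The functions $\bar f_n(x)=\int_0^1f_n(x,u)\,du$ are continuous on $X'$. Split the binary digits of $u$ into infinitely many infinite subsequences. This gives functions $u_1,u_2,\dots$ that are independent and uniform under $\lambda$, and continuous at every nondyadic $u$. Put
\[
 \xi_n(x,u)=\min\{s\in S_n:\Phi_n^{\bar f_n(x)}(s)\ge u_n\}.
\]
Under $\delta_x\otimes\lambda$, the law of $\xi$ is $\theta^{(\bar f_n(x))_n}$. By mixing, its law under $\mu\otimes\lambda$ has the required drift. The map $\xi$ is continuous at $(x,u)$ if $u$ is nondyadic and $u_n\ne\Phi_n^{\bar f_n(x)}(s)$ for all $n$ and all $s\in S_n$. For each $x$ this holds for almost every $u$.

Suppose $\KK$ is of type (b), and take $\sigma$ and $U_j$ from Lemma~\ref{lem:dominated}. Let $\xi_n:X\to S_n$ be Borel and $\epsilon>0$. The Borel sets with $\sigma$-null boundary form an algebra that generates the Borel $\sigma$-algebra. Hence $\xi_n$ can be approximated in $\sigma$-measure by $S_n$-valued maps that are continuous at $\sigma$-almost every point. On $U_j$ the densities $d\mu/d\sigma$ are totally bounded in $L^1$, so they are uniformly integrable. We may thus choose such a map $\xi_n^j$ with
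\[
 \mu(U_j\cap\{\xi_n^j\ne\xi_n\})\le\epsilon2^{-j},\qquad\mu\in\KK .
\]
Let $\xi_n'=\xi_n^j$ on the open set $U_j$, and let $\xi_n'$ be constant outside $\bigcup_jU_j$. Then $\xi_n'$ is continuous at $\sigma$-almost every point, and $\mu(\xi_n'\ne\xi_n)\le\epsilon$ for all $\mu\in\KK$. At each stage of the proof of Lemma~\ref{lem:code}, first obtain \eqref{eq:cell} with half the stated error. Then make this replacement with $\epsilon$ small enough to retain \eqref{eq:cell}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:regular}]
We use $\Gamma$ and $D$ from Lemma~\ref{lem:continuous}. Suppose $g:Z\to[0,\infty]$ is lower semicontinuous. Then $c_g$ is lower semicontinuous on $X_0\times Y_0$ and infinite outside this set. Its lower semicontinuous envelope $\bar c_g$ on $X\times Y$ therefore agrees with $c_g$ on $X_0\times Y_0$. All couplings of pairs in $\KK\times\LL$ are concentrated there, so $\bar c_g$ and $c_g$ have the same value on $\KK\times\LL$.

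(i) Take $m$ from \eqref{eq:embedding}, $Z=H$, and $e$ the identity. Extend $F\circ m^{-1}$ by $\infty$ to $H$, and let $g$ be the lower semicontinuous envelope of this convex function. Then $g$ is convex. Since $F$ is lower semicontinuous and $m$ is an embedding, $g\circ m=F$. As a supremum of continuous affine functions, $g$ satisfies $\int g\,d\rho\ge g(\int t\,d\rho)$ for all $\rho\in\PP(H)$. The infimum in \eqref{eq:value} is thus $g(m(p))=F(p)$, and $\bar c_g$ is the required cost.

(ii) Take $Z$, $B$, $e$ and $g$ from \eqref{eq:g}, and let $r:Z\to J$ be the second coordinate. Write $B=\bigcap_kO_k$ with $O_k$ open. We replace the countably many conditions $\omega\in O_k$ by one condition at an independent random index.

Let $\widehat Z=Z\times(\N\cup\{\infty\})$, where the second factor is the one-point compactification of $\N$. The set $O=\bigcup_{k\in\N}O_k\times\{k\}$ is open in $\widehat Z$. Put $\hat r(\omega,l)=r(\omega)$, and let $\hat g$ equal $\hat r$ on $O$ and $\infty$ elsewhere. Choose $(f_j)$ dense in the unit ball of $C(Z)$. Let $\hat e(\omega,l)$ consist of the coordinates of $e(\omega)$ together with the continuous functions
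\[
 f_j(\omega)\bigl(\ind{\{l=k\}}-2^{-k}\bigr),\qquad j,k\in\N .
\]
Extend $\phi$ and $\psi$ by zero in the new coordinates, and let $\Gamma$ and $D$ now refer to these data.

The new constraints on $\hat\rho\in\PP(\widehat Z)$ say precisely that $\hat\rho=\rho\otimes\sum_k2^{-k}\delta_k$, where $\rho$ is its marginal on $Z$. For such a measure, $\hat\rho(O)=1$ if and only if $\rho(B)=1$, so $\int\hat g\,d\hat\rho=\int g\,d\rho$. By \eqref{eq:value}, the cost $c_{\hat g}$ has value $F$ on $\MM$, with attainment.

Finally, put $c_0=\bar c_{\hat r}$, and let $C$ be the closure of $D^{-1}(\widehat Z\setminus O)$ in $X\times Y$. This preimage is relatively closed in $X_0\times Y_0$. Hence $c_0+\infty\cdot\ind C$ agrees with $c_{\hat g}$ on $X_0\times Y_0$. Since $J$ is closed, $c_0$ takes values in $J$.
\end{proof}

We can now represent functionals defined on all pairs of measures.

\begin{corollary}\label{cor:noise}
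Let $F:\PP(X)\times\PP(Y)\to[0,\infty]$. There is a cost $c$ on $(X\times[0,1])\times(Y\times[0,1])$ with
\[
 F(\mu,\nu)=V_c(\mu\otimes\lambda,\nu\otimes\lambda)\qquad\text{for all }\mu,\nu
\]
if and only if $F$ is lower semianalytic and satisfies Jensen's inequality. The cost can be chosen lower semicontinuous if and only if $F$ is convex and lower semicontinuous.

For $X=Y=\R^d$ and the standard Gaussian law $\gamma$, both statements also hold for the representation $F(\mu,\nu)=V_c(\mu*\gamma,\nu*\gamma)$ with a cost on $\R^d\times\R^d$.
\end{corollary}

\begin{proof}
The maps $\mu\mapsto\mu\otimes\lambda$ and $\mu\mapsto\mu*\gamma$ commute with mixtures and are homeomorphisms onto closed convex standard families. For the second map this follows from L\'evy's continuity theorem, because the characteristic function of $\gamma$ has no zeros. Transfer $F$ to the product of the images and apply Theorem~\ref{intro:main}. In the lower semicontinuous case, extend the transferred function by $\infty$ and apply Theorem~\ref{intro:regular}(i). Conversely, every value is convex, and the value of a lower semicontinuous cost is lower semicontinuous \cite[Lemma~3.1]{To26}.
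\end{proof}

The injectivity of $\mu\mapsto\mu*\gamma$ also shows that $N(a,1)$ is not a nontrivial mixture of its translates. This justifies the example following Theorem~\ref{intro:main}.

\begin{corollary}\label{cor:approx}
In Theorem~\ref{intro:regular}(i), suppose that $F$ is finite and continuous on a weakly compact set $\MM\subseteq\KK\times\LL$. Then $F|_\MM$ is a uniform limit of values of bounded Lipschitz costs.
\end{corollary}

\begin{proof}
Let $c$ be the lower semicontinuous cost representing $F$, and choose bounded Lipschitz costs $c_k\uparrow c$. For $p\in\MM$, let $\pi$ be a cluster point of optimal plans for the $c_k$ in the compact set $\cpl(p)$. Then $\int c_j\,d\pi\le\lim_kV_{c_k}(p)$ for every $j$, so $V_{c_k}(p)\uparrow F(p)$ by monotone convergence. The functions $F-V_{c_k}$ are upper semicontinuous on $\MM$ and decrease to zero. Dini's theorem gives uniform convergence.
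\end{proof}

\section{A Single Cost}

We apply the representation theorem to a function that contains every lower semianalytic function as a section.

\begin{proof}[Proof of Theorem~\ref{intro:single}]
Let $W=2^\N\times H$. By Theorem~\ref{app:facts}(iii) there is an analytic set $A\subseteq2^\N\times H\times[0,\infty]$ whose sections $A_a$ run through all analytic subsets of $H\times[0,\infty]$. The function
\[
 \Theta(a,t)=\inf\{r:(a,t,r)\in A\},\qquad\inf\emptyset=\infty,
\]
is lower semianalytic on $W$.

Choose Borel functions $r_k:X\to[-1,1]$ such that $1,r_1,r_2,\dots$ are nonzero and pairwise orthogonal in $L^2(\sigma)$. Successive halving gives such functions because $\sigma$ is atomless. For $\sigma=\lambda$, take $r_k(x)=\cos(2\pi kx)$. Let $(v_k)$ be dense in the unit ball of $C(W)$, and set
\[
 f_w=1+\sum_{k\ge1}2^{-k^2-1}v_k(w)\,r_k,\qquad w\in W.
\]
These are probability densities with values in $[\frac12,\frac32]$, continuous in $w$ for the supremum norm. In the cosine case they extend to entire functions.

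Suppose that $\int f_{w'}\sigma\,\rho(dw')=f_w\sigma$ for some $\rho\in\PP(W)$. Testing against $r_k$ gives $\int v_k\,d\rho=v_k(w)$ for every $k$, so $\rho=\delta_w$. In particular, $w\mapsto f_w\sigma$ is injective. Its image is compact in total variation and hence standard. The set $\MM=\{(f_w\sigma,f_w\sigma):w\in W\}$ is homeomorphic to $W$, and Jensen's inequality is automatic on it. Theorems~\ref{intro:main} and~\ref{intro:regular}(ii) give a cost of the form \eqref{eq:form} with
\[
 V_c(f_w\sigma,f_w\sigma)=\Theta(w),\qquad w\in W.
\]

Given $P$ and $G$, embed $P$ as a $G_\delta$ subset of $H$. By Lemma~\ref{app:epigraph}, there is $a\in2^\N$ with $A_a=\{(p,r):p\in P,\ G(p)\le r\}$. Then $G(p)=\Theta(a,p)$, and we take $f_p=f_{(a,p)}$.
\end{proof}

On a line segment of marginals, every value is convex and therefore Borel. Two affine parameters suffice for Borel measurability to fail.

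\begin{corollary}\label{cor:disc}
For $a^2+b^2\le1$, let $\eta_{a,b}\in\PP([0,1])$ have density
\[
 1+\tfrac12(a\cos2\pi x+b\sin2\pi x).
\]
There is a difference $E$ of two closed subsets of $[0,1]^2$ such that
\[
 \{(a,b):\pi(E)=1\text{ for some }\pi\in\cpl(\eta_{a,b},\eta_{a,b})\}
\]
is not Borel.
\end{corollary}

\begin{proof}
Let $A$ be the union of the open unit disc and an analytic non-Borel subset of the unit circle. Define $F(\eta_{a,b},\eta_{a,b})$ to be $0$ for $(a,b)\in A$ and $\infty$ otherwise. This function is lower semianalytic. It satisfies Jensen's inequality because it is nonzero only at extreme points of the disc. The proof of Theorem~\ref{intro:regular}(ii) represents it by a cost \eqref{eq:form} in which $c_0$ takes values in $\{0,\infty\}$. For $E=\{c_0=0\}\setminus C$, the set in the statement is $A$.
\end{proof}

\section{Limits of Universality}

Some hypothesis on the marginals is needed. Weak compactness and uniform bounds on the densities are not enough.

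\begin{prop}\label{prop:fail}
Let $\LL$ consist of all probability measures on $[0,1]$ with density between $\frac12$ and $\frac32$. The function
\[
 F(\nu)=\bigl|\nu([0,\tfrac14))-\nu([\tfrac14,\tfrac12))\bigr|
\]
is continuous on $\LL$ and satisfies Jensen's inequality, but no cost has $V_c(\lambda,\nu)=F(\nu)$ for all $\nu\in\LL$.
\end{prop}

\begin{proof}
The first two claims hold because $F$ is the absolute value of the integral of a step function and the members of $\LL$ are atomless.

Let $f$ equal $\frac12$ on $[0,\frac12)$ and $\frac32$ on $[\frac12,1]$. Then $F(\lambda)=F(f\lambda)=0$. If $c$ represents $F$, there are $\pi_0\in\cpl(\lambda,\lambda)$ and $\pi_1\in\cpl(\lambda,f\lambda)$ whose costs add up to less than $\frac18$. Disintegrate them as
\[
 \pi_0(dx,dy)=\lambda(dy)\,Q_0(y,dx),\qquad\pi_1(dx,dy)=\lambda(dx)\,Q_1(x,dy).
\]
Put $u=\min(1,1/f)$ and $\tau_0=\frac12\lambda|_{[0,1/4)}$, and define $\tau_{k+1}=\tau_0+u\cdot(\tau_kQ_0Q_1)$. These measures increase. If $\tau_k\le\lambda$, then $\tau_{k+1}\le\tau_0+uf\lambda\le\lambda$. Their limit $\tau$ thus satisfies $\tau\le\lambda$ and $\tau=\tau_0+u\cdot(\tau Q_0Q_1)$. Consider
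\[
 \pi(dx,dy)=(\lambda-\tau)(dy)\,Q_0(y,dx)+(\tau Q_0)(dx)\,Q_1(x,dy).
\]
We have $0\le\pi\le\pi_0+\pi_1$. The first marginal of $\pi$ is $\lambda$, and the second is
\[
 \nu=\lambda-\tau_0+(1-u)\cdot(\tau Q_0Q_1).
\]
The density of $\nu$ is $\frac12$ on $[0,\frac14)$, is $1$ on $[\frac14,\frac12)$, and lies in $[1,\frac32]$ on $[\frac12,1]$. Hence $\nu\in\LL$ and $F(\nu)=\frac18$. This contradicts $\int c\,d\pi<\frac18$.
\end{proof}

\begin{remark}\label{rem:bounded}
If $c$ is bounded, gluing a plan with maximal couplings of the marginals gives
\[
 |V_c(\mu,\nu)-V_c(\mu',\nu')|\le\|c\|_\infty\bigl(\|\mu-\mu'\|_{\mathrm{TV}}+\|\nu-\nu'\|_{\mathrm{TV}}\bigr).
\]
Thus a bounded cost can represent only continuous functions $G$ in Theorem~\ref{intro:single}. For the same reason, a bounded $F$ in Theorem~\ref{intro:main} need not have a bounded representing cost. The cost we construct for such an $F$ is bounded on the set where it is finite.
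\end{remark}

\section{Appendix}

\subsection{Analytic sets and selection}

The following facts are proved in \cite[Sections~14, 18, 21 and~26]{Ke95}. Part (iv) follows from the Jankov--von Neumann theorem.

\begin{theorem}\label{app:facts}
Let $X$ and $Y$ be Polish spaces.
\begin{enumerate}[(i)]
\item Analytic sets are universally measurable. They are preserved by countable unions, countable intersections, and Borel images and preimages. Every uncountable Polish space has an analytic subset that is not Borel.
\item Every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times2^\N$.
\item There is an analytic set $A\subseteq2^\N\times X$ such that every analytic subset of $X$ is a section $A_a$.
\item If $A\subseteq X\times Y$ is analytic and all sections $A_x$ are nonempty, there is a universally measurable map $f:X\to Y$ with $(x,f(x))\in A$ for all $x$.
\end{enumerate}
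\end{theorem}

\begin{lemma}\label{app:epigraph}
Let $P$ be a Borel subset of a Polish space and $G:P\to[0,\infty]$ lower semianalytic. Then $\{(p,r)\in P\times[0,\infty]:G(p)\le r\}$ is analytic.
\end{lemma}

\begin{proof}
This set is the intersection, over all rational $a>0$, of the analytic sets $(\{G<a\}\times[0,\infty])\cup(P\times[a,\infty])$.
\end{proof}

\end{document}
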